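# A Short Proof of the CLT for U-statistics of Growing Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

The average of p-values over many splits of a sample is a U-statistic whose order may grow with the sample size. Romano and DiCiccio (2019) calibrate such averages by a central limit theorem for these U-statistics. In this paper, we give a short proof of their theorem under its original assumptions. The observations are placed on a grid. Two lines of the grid share at most one observation, so once the linear part of the kernel is removed, its values on different lines are uncorrelated. Jensen's inequality then shows that the U-statistic is close to a sum of independent variables. The proof uses neither the Hoeffding decomposition nor Hoeffding's variance formula and variance inequalities.

KEY WORDS: Central Limit Theorem, Data Splitting, Hájek Projection, Incomplete U-statistics.

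## 1 Introduction

Averaging over subsamples is a standard way to remove the dependence of a test on one arbitrary split of the data. To use the average for inference, one needs its distribution. Hoeffding (1948) proved asymptotic normality when the subsample size $k$ is fixed, and Mentch and Hooker (2016) studied growing $k$ in connection with random forests. Romano and DiCiccio (2019, Theorem 6.1) give a triangular array result for $k^2/n\to0$ that applies to p-values; see also DiCiccio and Romano (2022). All of their limit results for a growing number of splits rest on it, and we take it to be the main theorem of their paper.

The difficulty is to show that the U-statistic is close to its linear part, uniformly in the kernel. Romano and DiCiccio expand its variance according to the number $c$ of observations that two subsamples share. They estimate the term $c=1$ by Stirling's formula, and they bound the others using Hoeffding's (1948) inequality between conditional variances of different orders, which needs a proof of its own. RoyChowdhury and Lam (2026, Theorem 9) use the same expansion and inequality.

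The shortest earlier argument that we know uses the orthogonal decomposition of Hoeffding (1961) and Efron and Stein (1981). This is the approach of Wager and Athey (2018) and Peng et al. (2022), and it allows larger $k$. One constructs canonical kernels of all orders $1,\dots,k$, proves that the resulting components are orthogonal, expands the variances of both the kernel and the U-statistic, and compares the two expansions term by term.

The goal of this paper is a proof in which the intermediate orders never appear. We subtract the linear part of the kernel and bound everything that remains at once, by comparison with an average of uncorrelated variables. The only count required is the number of lines in a grid.

The ingredients are classical. Subtracting the linear part is standard; see Serfling (1980, Section 5.3). Hoeffding (1963, Section 5) wrote a U-statistic as an average, over permutations, of means over disjoint blocks. The closest variant that we know is Lemma 2.3 of Ritzwoller and Syrgkanis (2026), who use all transversals of a grid and apply the result to each component of the Hoeffding decomposition. Designs for incomplete U-statistics, including those whose blocks share at most one point, go back to Blom (1976) and Brown and Kildea (1978); see also Miglioli and Awan (2025). Lines are the standard source of such designs. What appears to be new is the use of such a design in Hoeffding's permutation average to bound the whole remainder of the *complete* U-statistic.

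Section 2 recalls two examples. Section 3 states the theorem and contains its entire proof, and Section 4 concludes. The Appendix (Section 5), which is not needed for the theorem, treats larger $k$ by a separate short argument.

## 2 Some Motivating Examples

**Example 2.1. (Average p-value)** Given $k$ observations, use some to choose a test statistic and the rest to compute a p-value. Let $h$ be the average of this p-value over all orderings of the $k$ observations. The average p-value over all splits is then the U-statistic with kernel $h$. Its null mean is $1/2$ if the p-values are uniform.

**Example 2.2. (Proportion of Rejections)** Replace the p-value by the decision of a test of exact level $\beta$. The U-statistic is now the proportion of splits that reject, and its null mean is $\beta$.

## 3 The Central Limit Theorem

### 3.1 Notation and Statement

For each $n$, let $X_1,\dots,X_n$ be i.i.d. with distribution $P_n$. Let $h$ be a symmetric, square integrable kernel of order $k\le n$. Both $h$ and $k$ may depend on $n$. For $S\subseteq\{1,\dots,n\}$, write $X_S=(X_i)_{i\in S}$. The U-statistic with kernel $h$ is

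$$U_n=\binom nk^{-1}\sum_{|S|=k}h(X_S).$$

Define

$$\theta=E\,h(X_1,\dots,X_k),\qquad h_1(x)=E\,h(x,X_2,\dots,X_k),$$

$$\zeta_{1,k}=\operatorname{Var}h_1(X_1),\qquad \zeta_{k,k}=\operatorname{Var}h(X_1,\dots,X_k).$$

Assume $\zeta_{1,k}>0$, and put

$$\tau_n^2=\frac{k^2\zeta_{1,k}}{n},\qquad \rho_n=\frac{\zeta_{k,k}}{k\zeta_{1,k}}.$$

**Theorem 3.1.** *(Romano and DiCiccio, 2019, Theorem 6.1) Suppose that $k^2/n\to0$ and that $\rho_n$ is bounded.*

*(i) We have $\operatorname{Var}(U_n)/\tau_n^2\to1$.*

*(ii) Suppose also that, for every $\delta>0$,*

$$\frac1{\zeta_{1,k}}\,E\Big[h_1^2(X_1)\,I\big\{|h_1(X_1)|>\delta\sqrt{n\zeta_{1,k}}\big\}\Big]\to0. \tag{3.1}$$

*Then $(U_n-\theta)/\tau_n\xrightarrow{d}N(0,1)$.*

*(iii) Let $U_n'$ be the average of $h$ over $M_n$ subsamples of size $k$, drawn uniformly and independently of the data, with or without replacement. If (3.1) holds and $n/M_n\to0$, then $(U_n'-\theta)/\tau_n\xrightarrow{d}N(0,1)$.*

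We will use Lindeberg's theorem (van der Vaart, 1998, Proposition 2.27) in the following form. For each $n$, let $Z_1,\dots,Z_n$ be i.i.d. with mean zero and variance $v_n>0$. If $E[Z_1^2\,I\{|Z_1|>\delta\sqrt{nv_n}\}]=o(v_n)$ for every $\delta>0$, then $\sum_iZ_i/\sqrt{nv_n}\xrightarrow{d}N(0,1)$.

### 3.2 Averaging Over Lines

**Lemma 3.1.** *Let $g$ be a symmetric, square integrable kernel of order $k$ with $E[g(X_1,\dots,X_k)\mid X_1]=0$. Let $R$ be its U-statistic, and let $m=\lfloor n/k\rfloor$. Then*

$$ER^2\le\frac{k}{m^2}\,Eg^2 .$$

**Proof of Lemma 3.1.** Identify $km$ of the indices with the points of the grid $\{1,\dots,k\}\times\mathbb Z_m$, where $\mathbb Z_m$ denotes the integers modulo $m$. For each intercept $a\in\mathbb Z_m$ and each integer slope $0\le s<m/k$, take the line

$$L_{a,s}=\{(i,\,a+si):1\le i\le k\}.$$

This gives $N\ge m^2/k$ lines, each containing $k$ indices. If $L_{a,s}$ and $L_{a',s'}$ meet in two columns $i\ne j$, then $m$ divides $(s-s')(i-j)$. This integer is less than $m$ in absolute value, so $s=s'$, and then $a=a'$. Thus two different lines $L,L'$ share at most one index.

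Given the shared observation, if there is one, $g(X_L)$ and $g(X_{L'})$ are independent with mean zero. They are therefore uncorrelated, and

$$T=\frac1N\sum_L g(X_L)\qquad\text{satisfies}\qquad ET^2=\frac{Eg^2}{N}.$$

Let $T_\pi$ be $T$ computed after permuting the $n$ observations by $\pi$. It has the same distribution as $T$. The $n!$ permutations send a given line to every set of size $k$ equally often, so $R$ is the average of the $T_\pi$. By Jensen's inequality, $ER^2\le ET^2\le (k/m^2)Eg^2$. ■

### 3.3 Asymptotic Normality

**Proof of Theorem 3.1.** Put $\phi=h_1-\theta$ and

$$g(x_1,\dots,x_k)=h(x_1,\dots,x_k)-\theta-\sum_{i=1}^k\phi(x_i).$$

Averaging over subsamples gives

$$U_n-\theta=\hat U_n+R,\qquad \hat U_n=\frac kn\sum_{i=1}^n\phi(X_i),$$

where $R$ is the U-statistic with kernel $g$. We have $E[g(X_S)\mid X_i]=0$ for every $i$, by the definition of $\phi$ if $i\in S$ and by independence otherwise. So $g(X_S)$ is orthogonal to each $\phi(X_i)$, and

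$$\zeta_{k,k}=k\zeta_{1,k}+Eg^2,\qquad \operatorname{Var}(U_n)=\tau_n^2+ER^2. \tag{3.2}$$

Since $m\ge n/(2k)$, Lemma 3.1 gives

$$\frac{ER^2}{\tau_n^2}\le\frac{4k^3\zeta_{k,k}}{n^2\tau_n^2}=4\,\frac{k^2}{n}\,\rho_n\to0. \tag{3.3}$$

This proves (i).

For (ii), by (3.3) and Slutsky's theorem, it is enough to apply Lindeberg's theorem to $\hat U_n/\tau_n=\sum_i\phi(X_i)/t_n$, where $t_n=\sqrt{n\zeta_{1,k}}$. We need only check that (3.1) survives centering. Write $Y=h_1(X_1)$. For every $\delta>0$, (3.1) gives $\theta^2\le EY^2\le\delta^2t_n^2+o(\zeta_{1,k})$, so

$$\theta/t_n\to0. \tag{3.4}$$

Once $|\theta|\le\delta t_n$, the inequality $|Y-\theta|>2\delta t_n$ implies both $|Y|>\delta t_n$ and $|Y-\theta|\le2|Y|$. Hence

$$E\big[(Y-\theta)^2I\{|Y-\theta|>2\delta t_n\}\big]\le4E\big[Y^2I\{|Y|>\delta t_n\}\big]=o(\zeta_{1,k}),$$

as required.

For (iii), condition on the data. Then $U_n'$ is the mean of a sample of size $M_n$ from a finite population with mean $U_n$. The population variance is at most the average of $(h(X_S)-\theta)^2$ over all $S$ of size $k$. Under either sampling scheme, therefore,

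$$\frac{E(U_n'-U_n)^2}{\tau_n^2}\le\frac{\zeta_{k,k}}{M_n\tau_n^2}=\frac{n\rho_n}{kM_n}\to0, \tag{3.5}$$

and (iii) follows from (ii). ■

**Remark 3.1.** The lines of slope zero are the disjoint blocks of Hoeffding (1963). Alone, they give $ER^2=O(\tau_n^2)$, which just fails to suffice. Using more slopes divides this bound by the number of slopes, which is about $n/k^2$. The assumption $k^2/n\to0$ says exactly that this number tends to infinity.

**Corollary 3.1.** *In Examples 2.1 and 2.2, suppose that $k^2/n\to0$ and $\liminf k\zeta_{1,k}>0$. Then $(U_n-\theta)/\tau_n\xrightarrow{d}N(0,1)$. The same holds for $U_n'$ if $n/M_n\to0$.*

**Proof of Corollary 3.1.** Since $0\le h\le1$, the ratio $\rho_n$ is bounded. Also $n\zeta_{1,k}\to\infty$, so the indicator in (3.1) is eventually zero. ■

## 4 Conclusion and Further Questions

Romano and DiCiccio use Hoeffding's permutation average to obtain finite sample tests. We have shown that the same device yields their central limit theorem when disjoint blocks are replaced by lines. Two questions are left open here.

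- The Jensen step applies to any convex function of $R$. Do averages over lines also give short proofs of tail bounds like those of Ritzwoller and Syrgkanis (2026)?
- The lines could themselves serve as the splits of a test. How would its finite sample power compare with that of a test using equally many random splits?

## 5 Appendix: Kernels of Larger Order

Peng et al. (2022) work under the weaker growth condition $k\rho_n/n\to0$. This range can also be reached without the Hoeffding decomposition. The following inequality is a known consequence of that decomposition. We prove it directly, by an induction modeled on those used for up-down random walks; see Alev and Lau (2020).

**Lemma 5.1.** *Under the assumptions of Lemma 3.1, for $n\ge2$,*

$$ER^2\le\frac{k(k-1)}{n(n-1)}\,Eg^2 .$$

**Proof of Lemma 5.1.** Write $[c]=\{1,\dots,c\}$, $R_A=E[R\mid X_A]$ and $a_c=ER_{[c]}^2$. Conditioning on $X_{A\cap B}$ and using symmetry gives $E[R_AR_B]=a_{|A\cap B|}$. We claim that

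$$c\,a_{c-1}\le(c-2)\,a_c,\qquad 2\le c\le n. \tag{5.1}$$

This holds for $c=2$ because $a_1=0$. Assume it for some $c<n$, and let $W$ be the sum of $R_A$ over the subsets $A\subset[c+1]$ of size $c$. Then

$$E[R_{[c+1]}W]=(c+1)a_c,\qquad EW^2=(c+1)(a_c+c\,a_{c-1})\le(c+1)(c-1)a_c .$$

If $a_c>0$, the Cauchy–Schwarz inequality gives $(c+1)a_c\le(c-1)a_{c+1}$. If $a_c=0$, this inequality is trivial. So (5.1) holds by induction.

Applying (5.1) for $c=k+1,\dots,n$ gives $a_k\le\lambda a_n$, where $\lambda=k(k-1)/[n(n-1)]$. By symmetry,

$$a_n=ER^2=E[R\,g(X_{[k]})]=E[R_{[k]}\,g(X_{[k]})]\le\sqrt{\lambda a_nEg^2},$$

and so $ER^2\le\lambda Eg^2$. ■

**Corollary 5.1.** *Parts (i) and (ii) of Theorem 3.1 remain true if the assumptions on $k^2/n$ and $\rho_n$ are replaced by $k\rho_n/n\to0$. So does part (iii), with $n/M_n\to0$ replaced by $n\rho_n/(kM_n)\to0$.*

**Proof of Corollary 5.1.** By Lemma 5.1 and (3.2),

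$$\frac{ER^2}{\tau_n^2}\le\frac{k-1}{n-1}\,(\rho_n-1)\le\frac{k\rho_n}{n}.$$

Use this in place of (3.3). The rest of the proof is unchanged. ■

**Remark 5.1.** Under the null hypothesis in Examples 2.1 and 2.2, $\theta$ is a fixed positive number. By (3.4), condition (3.1) then forces $n\zeta_{1,k}\to\infty$, and so $k\rho_n/n=\zeta_{k,k}/(n\zeta_{1,k})\to0$. Thus (3.1) alone gives asymptotic normality of the average over all splits. This covers the complete averages in Theorems 4.2 and 4.3 of Romano and DiCiccio (2019), whose statements do not assume that $\rho_n$ is bounded.

## References

Alev, V. L. and Lau, L. C. (2020). Improved analysis of higher order random walks and applications. *arXiv:2001.02827*.

Blom, G. (1976). Some properties of incomplete U-statistics. *Biometrika*, 63:573–580.

Brown, B. M. and Kildea, D. G. (1978). Reduced U-statistics and the Hodges–Lehmann estimator. *Annals of Statistics*, 6:828–835.

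DiCiccio, C. and Romano, J. P. (2022). CLT for U-statistics with growing dimension. *Statistica Sinica*, 32:323–344.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Annals of Statistics*, 9:586–596.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19:293–325.

Hoeffding, W. (1961). The strong law of large numbers for U-statistics. Institute of Statistics Mimeo Series No. 302, University of North Carolina.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

Mentch, L. and Hooker, G. (2016). Quantifying uncertainty in random forests via confidence intervals and hypothesis tests. *Journal of Machine Learning Research*, 17(26):1–41.

Miglioli, C. and Awan, J. (2025). Incomplete U-statistics of equireplicate designs: Berry–Esseen bound and efficient construction. *arXiv:2510.20755*.

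Peng, W., Coleman, T., and Mentch, L. (2022). Rates of convergence for random forests via generalized U-statistics. *Electronic Journal of Statistics*, 16:232–292.

Ritzwoller, D. M. and Syrgkanis, V. (2026). Order-explicit linearization of high-dimensional U-statistics. *arXiv:2405.07860*, version of July 2026.

Romano, J. P. and DiCiccio, C. (2019). Multiple data splitting for testing. Technical Report 2019-03, Department of Statistics, Stanford University.

RoyChowdhury, A. and Lam, H. (2026). Enhancing statistical-computational balance in uncertainty quantification of bagging: A cheap bootstrap approach. *arXiv:2610.16243*.

Serfling, R. J. (1980). *Approximation Theorems of Mathematical Statistics*. Wiley, New York.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press, Cambridge.

Wager, S. and Athey, S. (2018). Estimation and inference of heterogeneous treatment effects using random forests. *Journal of the American Statistical Association*, 113:1228–1242.
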